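# Fréchet Differentiability of Gâteaux Smooth Functions on the James Tree Space and on von Neumann Algebras

Claude

*Autonomous unpublished manuscript*

This paper asks whether every non-Asplund space carries a Lipschitzian function that is Gâteaux differentiable everywhere and Fréchet differentiable nowhere. The answer is no, even for separable spaces. It is shown that a continuous, everywhere Gâteaux differentiable real-valued function on an open subset of the James tree space, or of a quotient of a von Neumann algebra, is Fréchet differentiable on a dense set. If the function is also locally Lipschitzian and regular, that set contains a dense $G_\delta$. An example shows that, on other spaces, the conclusion for regular functions can hold while the general one fails.

## 1. INTRODUCTION AND PRELIMINARIES

In 1966 Sova [18] showed that $x\mapsto\int_0^\pi\sin x(s)\,ds$ is Gâteaux differentiable at every point of $L^1([0,\pi])$ and Fréchet differentiable at none. Call a Lipschitzian real-valued function with these two properties a *Sova function*. Preiss [15] proved that Asplund spaces carry no Sova functions, and later [16] that all Lipschitzian functions on these spaces are densely Fréchet differentiable. Gieraltowska-Kedzierska and Van Vleck [6] obtained a dense $G_\delta$ of such points for regular functions on separable Asplund spaces. They also checked that Sova's function is regular, and they attributed its behavior to the fact that $L^1$ is not an Asplund space.

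Is the failure of the Asplund property really enough to produce a Sova function? Every non-Asplund space has a nowhere Fréchet differentiable equivalent norm, but such a norm need not be Gâteaux differentiable. We prove the following two theorems, in which *Gâteaux smooth* means continuous and Gâteaux differentiable at every point.

**THEOREM 3.3.** *Let $f:U\to\mathbb R$ be Gâteaux smooth on an open subset $U$ of the James tree space $JT$. Then $f$ is Fréchet differentiable on a dense subset of $U$. If $f$ is also locally Lipschitzian and regular, then it is Fréchet differentiable on a dense $G_\delta$ subset of $U$.*

**THEOREM 4.4.** *The same conclusions hold on every real Banach space that is a quotient of a von Neumann algebra, and in particular on $\ell_\infty$, $L^\infty([0,\pi])$, $\ell_\infty/c_0$ and $B(\ell_2)$.*

The space $JT$ is separable and its dual is not, so it is not an Asplund space. Neither are the four spaces just listed. The closest earlier result outside Asplund spaces concerns convex functions.

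**THEOREM** (Deville, Godefroy, Hare and Zizler [2]). *Let $X$ be separable. Every convex Gâteaux smooth function on $X$ is densely Fréchet differentiable if and only if $X^*$ has the weak\* convex point of continuity property.*

This property asks that every nonempty weak\* compact convex set have nonempty relatively weak\* open subsets of arbitrarily small diameter. The dual of $JT$ is known to have it (see [2, 4]), so the convex case of Theorem 3.3 is not new. The assertion on regular functions in Theorem 4.4 can also be derived by standard arguments from Pfitzner's theorem [13] that von Neumann algebras are Grothendieck spaces. However, we know of no earlier example of a non-Asplund space without Sova functions. The passage to arbitrary Gâteaux smooth functions is not automatic: Example 5.3 gives a space that has a Sova function but no convex or regular one. We do not obtain a characterization of the spaces that carry Sova functions.

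Throughout, $X$ is a real Banach space, $B_X$ is its closed unit ball, and $B(x,r)$ and $\bar B(x,r)$ are open and closed balls. Complex spaces are regarded as real when we differentiate. The Gâteaux derivative is written $f'(x)\in X^*$. For Gâteaux smooth $f$ and fixed $v$, the function $\langle f'(\cdot),v\rangle$ is of Baire class one. On a finite-dimensional space, Gâteaux and Fréchet differentiability coincide for Lipschitzian functions.

A locally Lipschitzian $f$ is *regular* if all its one-sided directional derivatives exist and equal Clarke's derivative
$$f^\circ(x;v)=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+tv)-f(y)}t .$$
The function $f^\circ(\cdot\,;v)$ is upper semicontinuous [1, Proposition 2.1.1]. Applying this to $\pm v$, we see that a regular Gâteaux smooth function has a norm-to-weak\* continuous derivative. Continuous convex functions are regular.

Let $T$ be the tree of finite $0$–$1$ sequences, and let $\Delta=\{0,1\}^{\mathbb N}$ be its compact space of branches. We write $|s|$ for the length of $s\in T$, $t|n$ for the first $n$ terms of $t\in\Delta$, and $[s]$ for the cylinder of branches through $s$.

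Section 2 contains the tools that are valid in general spaces. The two theorems are proved in Sections 3 and 4, and Section 5 gives examples.

## 2. THE GRAPH OF THE DERIVATIVE DETECTS FRÉCHET DIFFERENTIABILITY

Let $f$ be Gâteaux smooth on $U$. The *graph topology* on $U$ is the weakest topology that contains the norm topology and makes $f'$ weak\* continuous. The idea of seeking Fréchet points in a complete space that also records derivatives comes from Preiss's work; see [9, 16]. Part (i) of the first lemma is well known (cf. [20]).

**LEMMA 2.1.** *Let $f$ be Gâteaux smooth on an open set $U\subset X$.*

(i) *Every nonempty open subset of $U$ contains a ball on which $f$ is Lipschitzian.*

(ii) *If $X$ is separable and $f$ is Lipschitzian, then the graph topology is Polish.*

*Proof.* (i) Let $W$ be a ball at positive distance from $X\setminus U$. For large $n$, the sets
$$\{(x,v)\in W\times B_X: |f(x+tv)-f(x)|\le nt\ \text{ for }0<t\le1/n\}$$
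are relatively closed, and they cover $W\times B_X$. One of them has interior. Hence $\|f'\|$ is bounded on a ball in $W$.

(ii) Let $(v_n)$ be dense in $X$. Since $f'$ is bounded, $U$ with the graph topology is homeomorphic to the graph of $x\mapsto(\langle f'(x),v_n\rangle)_n$. Each coordinate is of Baire class one, so this graph is a $G_\delta$ in $U\times\mathbb R^{\mathbb N}$. ∎

**LEMMA 2.2.** *Let $g$ be Gâteaux smooth and $1$-Lipschitzian on $B(0,R)\subset X$. Let $E$ be a finite-dimensional subspace, let $0<\tau\le1$, and suppose that $|g(u)|\le\tau\|u\|/2$ on $E\cap B(0,R)$. If $\varepsilon>0$, $\|h\|<\tau R/9$ and $|g(h)|>\varepsilon\|h\|$, then some $y\in B(0,R)$ satisfies*
$$\|g'(y)|_E\|\le\tau\qquad\text{and}\qquad|\langle g'(y),h\rangle|\ge\varepsilon\|h\|.$$

*Proof.* We may assume $g(h)>0$. Put $\varphi(s)=\varepsilon s+\max(s-1,0)^2$ and maximize
$$\Theta(u,s)=g(u+sh)-\tau\|u\|-\varphi(s)\|h\|$$
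over $u\in E$, $\|u\|\le6\|h\|/\tau$, $0\le s\le3$. We have $\Theta(0,1)>0$ and
$$\Theta(u,s)\le-\tau\|u\|/2+(s-\varphi(s))\|h\|.$$
Thus $\Theta\le0$ if $s=0$, if $s=3$, or if $\|u\|=6\|h\|/\tau$. The maximum is therefore attained at an interior point $(u,s)$. Put $y=u+sh$. Varying $u$ gives $\|g'(y)|_E\|\le\tau$, and varying $s$ gives $\langle g'(y),h\rangle=\varphi'(s)\|h\|\ge\varepsilon\|h\|$. ∎

**PROPOSITION 2.3.** *Let $f$ be Lipschitzian and Gâteaux smooth on $U\subset X$. If $f'$ is continuous at $x$ from the graph topology to the norm topology, then $f$ is Fréchet differentiable at $x$. If $X$ is separable and $f'(U)$ is norm separable, then such points are dense in $U$.*

*Proof.* We may assume that $f$ is $\frac12$-Lipschitzian, so that
$$g(v)=f(x+v)-f(x)-\langle f'(x),v\rangle \tag{2.1}$$
is $1$-Lipschitzian. Given $\varepsilon>0$, there are $R>0$, $\tau\in(0,1]$ and a finite-dimensional $E$ such that $\|y\|<R$ and $\|g'(y)|_E\|\le\tau$ imply $\|g'(y)\|<\varepsilon$. Decrease $R$ so that $|g(u)|\le\tau\|u\|/2$ on $E\cap B(0,R)$. By Lemma 2.2, $|g(h)|\le\varepsilon\|h\|$ whenever $\|h\|<\tau R/9$.

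For the second assertion, cover $f'(U)$ by countably many closed balls of radius $1/n$. Their preimages are closed in the graph topology. By Lemma 2.1(ii), the union $O_n$ of their interiors is dense in that topology, and so is $\bigcap_nO_n$. This intersection consists of continuity points. ∎

On $JT$ we also need an intermediate value property, in the spirit of Malý's Darboux theorem for gradients [11]. It takes the form of a mountain pass lemma with a separating set, as in Ghoussoub and Preiss [5]. Their theorem assumes continuity of the derivative, so we prove the version we use.

**LEMMA 2.4.** *Let $E$ be a finite-dimensional normed space, $H$ a hyperplane through $0$, and $0<\delta\le\frac12$. Let $G$ be differentiable and $2$-Lipschitzian on $\Omega=B(0,R)\subset E$. Suppose that $G(0)=0$, that $\|G'\|>3\delta$ on $\Omega$, and that $G(y)\le\delta\|y\|$ on $H\cap\Omega$. Then*
$$\{y:\|y\|\le\delta R/48,\ G(y)>2\delta\|y\|\}$$
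*does not contain points on both sides of $H$.*

*Proof.* Put $\Phi=G-2\delta\|\cdot\|$ and $\Omega_\lambda=\{y\in\Omega:\Phi(y)>\lambda\}$. We begin with two observations.

(a) *If $y\in\Omega_\lambda$ and $\bar B(y,\rho)\subset\Omega$, then a path in $\Omega_\lambda\cap\bar B(y,\rho)$ joins $y$ to a point $z$ with $\Phi(z)\ge\Phi(y)+\delta\rho$.*

Let $C$ be the path component of $y$ in $\Omega_\lambda\cap\bar B(y,\rho)$, and let $z$ maximize $\Phi-\delta\|\cdot-y\|$ on $\bar C$. Then $\Phi(z)\ge\Phi(y)+\delta\|z-y\|>\lambda$, so $z\in C$. If $\|z-y\|<\rho$, then $z$ is a local maximum, which forces $\|G'(z)\|\le3\delta$. Hence $\|z-y\|=\rho$.

(b) *If $p\in\Omega$ and $\Phi(p)\ge\lambda$, then $p\in\overline{\Omega_\lambda}$, and some neighborhood of $p$ meets only one component of $\Omega_\lambda$.*

We may assume $\Phi(p)=\lambda$. The function $\Psi(z)=G(p)+\langle G'(p),z-p\rangle-2\delta\|z\|$ is concave. Choose $\rho_0$ so that $|\Phi(z)-\Psi(z)|\le\delta\|z-p\|/4$ on $\bar B(p,2\rho_0)\subset\Omega$. Then
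$$Q=\{z\in\bar B(p,2\rho_0):\Psi(z)>\lambda+\delta\|z-p\|/4\}$$
is a convex subset of $\Omega_\lambda$, and $p\in\bar Q$ because $\|G'(p)\|>3\delta$. Let $y\in\Omega_\lambda$ with $\rho=\|y-p\|<\rho_0$. The point $z$ given by (a) satisfies $\Phi(z)>\lambda+\delta\|z-p\|/2$, so $z\in Q$. This proves (b).

Suppose now that the set in the lemma contains points $a^+$ and $a^-$ on opposite sides of $H$. Put $b=\min\Phi(a^\pm)>0$ and $M=\delta R/12$. Since $\Phi$ is $3$-Lipschitzian, $|\Phi|<M$ on the segment $[a^+,a^-]$. On $H$ we have $\Phi\le-\delta\|\cdot\|$. Let $A^+$ and $A^-$ be the parts of $\{\Phi\ge b\}$ on the two sides of $H$.

The set of $\lambda$ for which a path in $\Omega_\lambda$ joins $A^+$ to $A^-$ is an open half-line. It contains $-M$ but not $0$, so it equals $(-\infty,\lambda^*)$ with $-M<\lambda^*\le0$.

For $-M<\lambda<\lambda^*$, such a path can be found in $\bar B(0,R/2)$. To see this, note that $H\cap\Omega_\lambda\subset B(0,R/12)$. Given a path $\omega:[0,1]\to\Omega_\lambda$ from $A^+$ to $A^-$, split the compact set $\{t:\|\omega(t)\|\ge R/3\}\cup\{0,1\}$ according to the side of $H$ on which $\omega(t)$ lies. Take a closest pair of parameters from the two compact pieces. The arc between them lies in $\bar B(0,R/3)$, and its ends are on opposite sides of $H$. Each end belongs to $A^+\cup A^-$ or has norm $R/3$. In the latter case, (a) with $\rho=R/6$ prolongs the arc, without meeting $H$, to a point where $\Phi>-M+2M>b$.

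Let $\lambda\uparrow\lambda^*$ and take a Hausdorff limit of a sequence of these paths. It is a continuum $K\subset\bar B(0,R/2)$ that meets $A^+$ and $A^-$, and $\Phi\ge\lambda^*$ on $K$. By (b), each $p\in K$ lies in the closure of exactly one component of $\Omega_{\lambda^*}$. This component is a locally constant function of $p$, hence constant. It therefore meets both $A^+$ and $A^-$, contrary to the definition of $\lambda^*$. ∎

## 3. FRÉCHET DIFFERENTIABILITY ON THE JAMES TREE SPACE

A *segment* of $T$ is a set $\{r:s\le r\le s'\}$. The space $JT$ of James [7] is the completion of the finitely supported functions on $T$ under the norm
$$\|x\|=\sup\Big(\sum_j\Big(\sum_{s\in S_j}x(s)\Big)^2\Big)^{1/2},$$
where $(S_j)$ ranges over finite families of disjoint segments. The unit vectors $e_s$ and the coordinate functionals $e_s^*$ have norm one. Put $X_l=\operatorname{span}\{e_s:|s|<l\}$.

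For $t\in\Delta$, let $t^{(k)}$ be the weak\* sum $\sum_{n\ge k}e^*_{t|n}$. The map $t\mapsto t^{(k)}$ is weak\* continuous. If $t_s\in[s]$ for each $s$ of length $k$, the Cauchy–Schwarz inequality gives
$$\Big\|\sum_{|s|=k}w_st_s^{(k)}\Big\|\le\Big(\sum_{|s|=k}w_s^2\Big)^{1/2}. \tag{3.1}$$

We use one theorem of Lindenstrauss and Stegall [10]: *the functionals $e_s^*$ and $t^{(0)}$, for $s\in T$ and $t\in\Delta$, span a norm dense subspace of $JT^*$.* In particular, $\hat\xi(t)=\lim_n\langle\xi,e_{t|n}\rangle$ exists for all $\xi\in JT^*$ and $t\in\Delta$. The unit vectors of any one level are isometrically an orthonormal system, so
$$\sum_{t\in\Delta}\hat\xi(t)^2\le\|\xi\|^2. \tag{3.2}$$

A *pattern* $P$ consists of an integer $k$, a rational combination $z$ of the $e_s^*$ with $|s|<k$, and rational numbers $w_s$ for $|s|=k$. It determines the weak\* compact set
$$K_P=\Big\{z+\sum_{|s|=k}w_st_s^{(k)}:t_s\in[s]\Big\}.$$
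Let $f$ be Lipschitzian and Gâteaux smooth on an open set $U\subset JT$. Call $x\in U$ *good* if, for every $\eta>0$, there is a pattern $P$ such that $f'$ maps some graph neighborhood of $x$ into $K_P+\eta B_{JT^*}$.

**LEMMA 3.1.** *The good points form a dense $G_\delta$ in the graph topology.*

*Proof.* There are countably many patterns, and $\bigcup_PK_P$ is norm dense by the Lindenstrauss–Stegall theorem. For each $\eta$, the preimages under $f'$ of the sets $K_P+\eta B_{JT^*}$ therefore form a countable closed cover of $U$. By Lemma 2.1(ii), the union of their interiors is dense. Intersect these unions over $\eta=1/n$. ∎

The sets $K_P$ are in general not norm separable, because the branches $t_s$ can move. However, a moving branch makes a coordinate of the derivative jump, and Lemma 2.4 lets us exploit the jump.

**PROPOSITION 3.2.** *A Lipschitzian, Gâteaux smooth function $f$ on an open subset of $JT$ is Fréchet differentiable at every good point $x$.*

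*Proof.* Assume that $f$ is $\frac12$-Lipschitzian. Put $\xi=f'(x)$ and define $g$ by (2.1).

For each $\eta>0$ there are a pattern $(k,z,(w_s))$ and a set
$$N=\{y:\|y\|<R_0,\ \|g'(y)|_{X_{l_0}}\|\le\tau\},\qquad 0<\tau\le\min(\eta,1),$$
with the following property. For every $y\in N$ there are branches $t_s(y)\in[s]$ such that $f'(x+y)$ is within $\eta$ of $z+\sum w_st_s(y)^{(k)}$. (The sets $x+N$ of this form are a base of graph neighborhoods of $x$, since $f'$ is bounded and $\bigcup X_l$ is dense.) We record three consequences.

(A) By (3.2), $\hat\xi$ is within $\eta$, in $\ell_2(\Delta)$, of the function equal to $w_s$ at $t_s(0)$ and to $0$ elsewhere. Thus, if $|\hat\xi(\beta)|>\eta$ and $s=\beta|k$, then $t_s(0)=\beta$ and $|w_s|\ge|\hat\xi(\beta)|-\eta$.

(B) For $y\in N$, the functional $g'(y)$ is within $2\eta$ of $\sum w_s\big(t_s(y)^{(k)}-t_s(0)^{(k)}\big)$.

(C) Let $\beta$ and $s$ be as in (A), and let $n\ge k$ and $y\in N$. Then $|\langle g'(y),e_{\beta|n}\rangle|$ is at most $2\eta$ if $t_s(y)|n=\beta|n$, and is at least $|\hat\xi(\beta)|-3\eta$ otherwise.

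*Step 1.* Let $\beta_1,\dots,\beta_m$ be distinct branches with $\hat\xi(\beta_i)\ne0$, and put
$$E_m(l,n)=X_l+\operatorname{span}\{e_{\beta_i|n}:i\le m\}.$$
We claim that for every $l$ and every $\theta>0$ there are $R>0$ and $n_0$ such that
$$|g(v)|\le\theta\|v\|\quad\text{whenever }n\ge n_0,\ v\in E_m(l,n),\ \|v\|<R. \tag{3.3}$$
The point is that $R$ does not depend on $n$.

For $m=0$ the claim is differentiability on $X_l$. Assume it for $m-1$. Put $\gamma=\min(\theta/2,|\hat\xi(\beta_m)|/3)$, and take the pattern and the set $N$ belonging to $\eta=\gamma/5$. By (C),
$$|\langle g'(y),e_{\beta_m|n}\rangle|\notin[\gamma/2,3\gamma/2]\qquad(y\in N,\ n\ge k). \tag{3.4}$$
We may enlarge $l$ so that $l\ge l_0$. Put $\delta=\min(\tau/3,\gamma/6)$. By induction there are $R\le R_0$ and $n_0\ge\max(k,l)$ such that $|g|\le\delta\|\cdot\|$ on $E_{m-1}(l,n)\cap B(0,R)$ for $n\ge n_0$. We may assume that the nodes $\beta_i|n_0$ are distinct.

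Fix $n\ge n_0$ and write $E=E_m(l,n)$ and $H=E_{m-1}(l,n)$. Then $H$ is the kernel of $e^*_{\beta_m|n}$ in $E$. Let $v\in E\setminus H$ with $\|v\|\le\delta R/48$. Choose the sign in $(e,e^*)=\pm(e_{\beta_m|n},e^*_{\beta_m|n})$ so that $\langle e^*,v\rangle>0$, and choose $\sigma=\pm1$ so that $\sigma g(v)=|g(v)|$. Consider
$$G=\sigma g-\gamma e^*\quad\text{on }E\cap B(0,R).$$

If $\|G'(y)\|\le3\delta$ in $E^*$, then $y\in N$ and $|\sigma\langle g'(y),e\rangle-\gamma|\le\gamma/2$, contrary to (3.4). So $G$ satisfies the hypotheses of Lemma 2.4. Since $g'(0)=0$, we have $G(-re)=\gamma r+o(r)>2\delta r$ for small $r>0$. The points $-re$ and $v$ lie on opposite sides of $H$, so the lemma gives $G(v)\le2\delta\|v\|$. Hence
$$|g(v)|\le(\gamma+2\delta)\|v\|\le\theta\|v\|.$$
On $H$ this bound already holds. This proves (3.3), with $\delta R/48$ in place of $R$.

*Step 2.* Let $\varepsilon>0$. Choose $\beta_1,\dots,\beta_m$ as in Step 1 so that the remaining values of $\hat\xi$ have $\ell_2$ norm at most $\varepsilon$. Choose $\eta\le\varepsilon$ with $4\eta<|\hat\xi(\beta_i)|$ for all $i$, and take the corresponding pattern and set $N$. Apply Step 1 with $l=l_0$ and $\theta=\tau/2$ to obtain $R\le R_0$ and $n_0$.

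Suppose that $h$ is finitely supported, $\|h\|<\tau R/9$, and $|g(h)|>7\varepsilon\|h\|$. Choose $n\ge\max(n_0,k)$ with $h\in X_n$. Lemma 2.2, with $E=E_m(l_0,n)$, gives a point $y\in N$ such that
$$|\langle g'(y),h\rangle|\ge7\varepsilon\|h\|,\qquad|\langle g'(y),e_{\beta_i|n}\rangle|\le\eta\quad(i\le m).$$

By (C), we have $t_s(y)|n=t_s(0)|n$ for $s=\beta_1|k,\dots,\beta_m|k$. The corresponding terms of the sum in (B) therefore vanish at $h$. By (A), the remaining $w_s$ have $\ell_2$ norm at most $\varepsilon+\eta\le2\varepsilon$. Now (B) and (3.1) yield
$$|\langle g'(y),h\rangle|\le(2\eta+4\varepsilon)\|h\|\le6\varepsilon\|h\|,$$
a contradiction. By continuity, $|g(h)|\le7\varepsilon\|h\|$ for all $h$ with $\|h\|<\tau R/9$. ∎

**THEOREM 3.3.** *Let $f:U\to\mathbb R$ be Gâteaux smooth on an open subset $U$ of $JT$. Then $f$ is Fréchet differentiable on a dense subset of $U$. If $f$ is also locally Lipschitzian and regular, then it is Fréchet differentiable on a dense $G_\delta$ subset of $U$.*

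*Proof.* For the first assertion, apply Lemma 3.1 and Proposition 3.2 on the balls given by Lemma 2.1(i). If $f$ is regular, the graph topology is the norm topology. The points of Fréchet differentiability are then residual in each ball on which $f$ is Lipschitzian, and countably many such balls cover $U$. ∎

## 4. FRÉCHET DIFFERENTIABILITY ON VON NEUMANN ALGEBRAS

Here we verify the separability hypothesis of Proposition 2.3 on every separable subspace. Standard facts about the bidual of a $C^*$-algebra $Y$ can be found in [19, Chapters II and III]. For a central projection $z\in Y^{**}$ and $\psi\in Y^*$, put $(z\psi)(y)=\psi(zy)$. The next lemma adapts a familiar extraction of mutually singular measures (cf. Rosenthal [17]).

**LEMMA 4.1.** *Let $Y$ be a separable unital $C^*$-algebra, and let $D\subset Y^*$ be nonseparable in norm. Then there are distinct $\psi_\alpha\in D$ and mutually orthogonal central projections $z_\alpha\in Y^{**}$, for $\alpha<\omega_1$, such that $z_\alpha\psi_\alpha\neq0$.*

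*Proof.* Each $\psi\in Y^*$ is a combination of four states. The sum $\pi$ of their cyclic representations acts on a separable Hilbert space. Let $z(\psi)$ be the central projection supporting $\pi$. Then $z(\psi)Y^*$ contains $\psi$, and it is separable because it is the predual of $\pi(Y)''$.

Given $\psi_\beta$ for $\beta<\alpha$, put $z=\sup_{\beta<\alpha}z(\psi_\beta)$. The space $zY^*$ is separable. Choose $\psi_\alpha\in D\setminus zY^*$ and put $z_\alpha=(1-z)z(\psi_\alpha)$. ∎

**PROPOSITION 4.2.** *Let $M$ be a von Neumann algebra, $P$ a Polish space, and $p\mapsto\varphi_p$ a bounded map of $P$ into $M^*$. Suppose that $p\mapsto\operatorname{Re}\varphi_p(v)$ is of Baire class one for every $v\in M$. Then $\{\varphi_p|_Y:p\in P\}$ is norm separable for every separable subspace $Y\subset M$.*

*Proof.* We may assume that $Y$ is a unital $C^*$-subalgebra. Suppose the conclusion fails. Take $\psi_\alpha=\varphi_{p_\alpha}|_Y$ and $z_\alpha$ from Lemma 4.1, and put $\sigma_\alpha=z_\alpha\psi_\alpha$.

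Since $Y$ is separable, one element $w\in Y$ satisfies $\operatorname{Re}\sigma_\alpha(w)>2$ for uncountably many $\alpha$. Keep only these indices. Bounded subsets of $Y^*$ are weak\* separable and metrizable. After discarding countably many more indices, the set of pairs $(p_\alpha,\sigma_\alpha)$ therefore has no isolated point in $P\times(Y^*,w^*)$.

*Step 1.* Call $(\alpha,a)$ *admissible* if $a\in Y$, $0\le a\le1$, and both $\operatorname{Re}\sigma_\alpha(wa)$ and $\operatorname{Re}\psi_\alpha(wa)$ exceed $2$. We use the following splitting.

($*$) *Let $\beta\ne\alpha$, and let $a\in Y$ satisfy $0\le a\le1$, $\operatorname{Re}\sigma_\alpha(wa)>2$ and $\operatorname{Re}\sigma_\beta(wa)>2$. Then there is $c\le a$ such that $(\beta,c)$ is admissible and $\operatorname{Re}\sigma_\alpha(w(a-c))>2$.*

Indeed, Kaplansky's density theorem gives a net $0\le e_i\le1$ in $Y$ converging weak\* to $z_\beta$. Then $c_i=a^{1/2}e_ia^{1/2}$ converges weak\* to $az_\beta$. Thus $\sigma_\beta(wc_i)$ and $\psi_\beta(wc_i)$ both tend to $\sigma_\beta(wa)$, while $\sigma_\alpha(wc_i)\to0$. This proves ($*$). Taking $a=1$ shows that admissible pairs exist.

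Let $(\alpha,a)$ be admissible. Apply ($*$) repeatedly to the successive remainders $a-c_1-\dots-c_{j-1}$, each time choosing $(p_{\beta_j},\sigma_{\beta_j})$ sufficiently close to $(p_\alpha,\sigma_\alpha)$. We obtain admissible pairs $(\beta_j,c_j)$ with $p_{\beta_j}\to p_\alpha$ and $\sum_jc_j\le a$. Infinite sums are taken strongly in $M$.

The set function $J\mapsto\varphi_{p_\alpha}(w\sum_{j\in J}c_j)$ is bounded and finitely additive. Among infinitely many disjoint infinite sets $J$, there is thus one on which its modulus is less than $1$. Keep only the pairs with $j\in J$, call them the *successors* of $(\alpha,a)$, and put $d=a-\sum_{j\in J}c_j$. Then $d\ge0$ and $\operatorname{Re}\varphi_{p_\alpha}(wd)>1$.

Start from one admissible pair and repeat this construction at every successor. This gives a countable index set $I$, points $q_i\in P$, and positive elements $d_i\in M$ such that
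$$\sum_{i\in I}d_i\le1,\qquad\operatorname{Re}\varphi_{q_i}(wd_i)>1.$$
The first inequality follows by telescoping. Moreover, every open set that meets $Q=\{q_i:i\in I\}$ contains $q_i$ for infinitely many $i$.

*Step 2.* Define a bounded operator $S$ on the real space $\ell_\infty(I)$, and functionals $\mu_i$, by
$$S\theta=w\sum_{i\in I}\theta_id_i,\qquad\mu_i(\theta)=\operatorname{Re}\varphi_{q_i}(S\theta).$$
Then $\mu_i(1_{\{i\}})>1$. Let $(O_k)$ list the members of a countable base of $P$ that meet $Q$, and put $I_k=\{i:q_i\in O_k\}$.

There is an uncountable almost disjoint family of subsets of $I$, each of which meets every $I_k$ in an infinite set. To construct it, let $k(n)$ take each value infinitely often, label the nodes $s\in T$ injectively by elements of $I_{k(|s|)}$, and take the label sets of the branches.

Write $\mu_i$ as an element of $\ell_1(I)$ plus a finitely additive measure $\nu_i$ that vanishes on finite sets. For each $i$, only countably many members $J$ of the family satisfy $|\nu_i|(J)>0$. Fix a member $J$ with $|\nu_i|(J)=0$ for all $i$. Every $\mu_i$ is then continuous on the compact space $\{-1,1\}^J$, whose elements we extend by zero.

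Let $W_k$ be the open set of $\theta\in\{-1,1\}^J$ such that $|\mu_j(\theta)-\mu_i(\theta)|>\frac12$ for some $i,j\in I_k$. This set is dense. Indeed, fix $i\in I_k$. All but finitely many $j\in I_k\cap J$ satisfy $|\mu_i(1_{\{j\}})|<\frac12$. For such $j$, reversing $\theta_j$ changes $\mu_j(\theta)-\mu_i(\theta)$ by more than $1$, so one of the two sign choices lies in $W_k$.

Choose $\theta\in\bigcap_kW_k$. The restriction of $p\mapsto\operatorname{Re}\varphi_p(S\theta)$ to $\bar Q$ has no point of continuity. This is impossible for a function of Baire class one. ∎

For regular functions we use a standard fragmentation argument (cf. Namioka [12]). Say that $X$ has *property* (S) if every weak\* compact metrizable set $K\subset X^*$ is norm separable. In any space $X$, the restriction operator $X\to C(K)$ associated with such a set $K$ has separable range. Hence there is a separable subspace $Y\subset X$ with
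$$\|\xi-\xi'\|=\|(\xi-\xi')|_Y\|\qquad(\xi,\xi'\in K). \tag{4.1}$$

**LEMMA 4.3.** *If $X$ has property* (S), *then every locally Lipschitzian, regular, Gâteaux smooth function on an open set $U\subset X$ is Fréchet differentiable on a dense $G_\delta$ subset of $U$.*

*Proof.* Fix $\varepsilon>0$. Suppose that $\operatorname{diam}f'(W)>\varepsilon$ for every ball $W$ in some nonempty open set. By weak\* continuity of $f'$, each such $W$ contains two arbitrarily small closed balls whose images under $f'$ are at distance at least $\varepsilon$. Iteration gives a Cantor set $C$ such that $f'(C)$ is weak\* compact, metrizable, uncountable and $\varepsilon$-separated. This contradicts (S).

So the open sets on which $f'$ oscillates by at most $\varepsilon$ have dense union. Hence $f'$ is norm continuous at the points of a dense $G_\delta$, and Proposition 2.3 applies at each of them. ∎

**THEOREM 4.4.** *Let $X$ be the image of a von Neumann algebra $M$ under a bounded real-linear surjection $q$, and let $f$ be Gâteaux smooth on an open set $U\subset X$. Then $f$ is Fréchet differentiable on a dense subset of $U$. If $f$ is also locally Lipschitzian and regular, then it is Fréchet differentiable on a dense $G_\delta$ subset of $U$.*

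*Proof.* Proposition 4.2 and (4.1) show that $M$ has property (S). This property passes to quotients, so Lemma 4.3 gives the second assertion.

Since $q$ is open, Fréchet differentiability of $f\circ q$ at $x$ implies that of $f$ at $qx$. For the first assertion we may therefore assume $X=M$. By Lemma 2.1(i) and a translation, it is enough to find a Fréchet point in $B(0,r)$ when $f$ is Lipschitzian on $B(0,2r)$.

We use the usual separable reduction. For $x\in B(0,r)$, $0<s,t<r$ and $h\in B_M$, put
$$D(x,s,t,h)=\left|\frac{f(x+sh)-f(x)}s-\frac{f(x+th)-f(x)}t\right|.$$
The Gâteaux derivative at $x$ is a Fréchet derivative exactly when $\sup_hD(x,s,t,h)\to0$ as $s,t\to0$. Also, $D$ is continuous in $(x,s,t)$, uniformly in $h$.

Choose increasing separable real subspaces $Y_n$ such that the supremum of $D$ over $B_{Y_{n+1}}$ equals that over $B_M$, for a countable dense set of triples $(x,s,t)$ with $x\in Y_n\cap B(0,r)$. Let $Y$ be the closure of $\bigcup Y_n$. The suprema over $B_Y$ and $B_M$ then agree for all $x\in Y\cap B(0,r)$ and all $s,t$. So it suffices to find a Fréchet point of $f|_Y$ in $B(0,r)$.

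Apply Proposition 4.2 with $P=Y\cap B(0,r)$, taking $\varphi_p$ to be the complex functional with real part $f'(p)$. It shows that the derivative of $f|_Y$ has norm separable range on $P$. Proposition 2.3 completes the proof. ∎

*Remark.* The last paragraph applies to every closed separable subspace. In particular, Sova's function on an isomorphic copy of $L^1$ in $\ell_\infty$ has no locally Lipschitzian, Gâteaux smooth extension to $\ell_\infty$.

## 5. EXAMPLES

The first two examples use known results to show the limits of the theorems. The third separates their two conclusions.

**EXAMPLE 5.1.** In Theorem 3.3, Gâteaux differentiability on a dense $G_\delta$ is not enough, even for regular functions. Since $JT$ is separable and its dual is not, it has a nowhere Fréchet differentiable equivalent norm [8]. This norm is regular, and by Mazur's theorem it is Gâteaux differentiable on a dense $G_\delta$.

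**EXAMPLE 5.2.** Without regularity, "dense" cannot be replaced by "dense $G_\delta$" in either theorem. Preiss [14] constructed a Lipschitzian, Gâteaux smooth function on $\ell_2$ whose set of Fréchet points is not residual. That set is Borel, so it is meager in some ball. Now $\ell_2$ is a quotient of $JT$, by restriction to an infinite antichain, and of $B(\ell_2)$. Composition with the quotient maps gives functions of the same kind on these spaces.

**EXAMPLE 5.3.** *There is a Banach space with property* (S) *that carries a Sova function.* By Lemma 4.3, every regular Gâteaux smooth function on it is nevertheless Fréchet differentiable on a dense $G_\delta$.

Let $\lambda$ be the usual product probability on $\Delta$, and let $m_s(v)$ be the $\lambda$-mean of $v$ over $[s]$. Let $A$ be the space, with the supremum norm, of bounded Borel functions $v:\Delta\to\mathbb R$ such that
$$\lim_nm_{t|n}(|v-v(t)|)=0\qquad\text{for every }t\in\Delta.$$
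These are the dyadic analogues of bounded approximately continuous functions. They form a closed algebra containing $C(\Delta)$. Thus $A=C(L)$ for a compact space $L$, and the inclusion of $C(\Delta)$ is induced by a continuous map $j:L\to\Delta$.

*A Sova function on $A$.* We iterate Sova's sine along the tree. Put $r_n=2^{-n^2}$ and
$$\Phi_n(a,b)=\frac{a+b}2+r_n\sin\frac{a-b}{2r_n}.$$
The two partial derivatives of $\Phi_n$ are nonnegative and have sum $1$.

Define $f^N_s=m_s$ for $|s|=N$, and $f_s^N=\Phi_{|s|}(f^N_{s0},f^N_{s1})$ for $|s|<N$. Since $|f_s^{N+1}-f_s^N|\le r_N$, the limits $f_s=\lim_Nf_s^N$ exist. They are $1$-Lipschitzian on $A$ and satisfy
$$f_s=\Phi_{|s|}(f_{s0},f_{s1}),\qquad|f_s-m_s|\le2r_{|s|}.$$
Also, $f_s(u+h)=f_s(u)+c$ if $h$ equals the constant $c$ on $[s]$. We show that $f=f_\varnothing$ is a Sova function.

Fix $u\in A$ and put $\theta_s=(f_{s0}(u)-f_{s1}(u))/(2r_{|s|})$. Define a probability measure $\mu$ on $\Delta$ by
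$$\mu[s0]=\tfrac12(1+\cos\theta_s)\mu[s],\qquad\mu[s1]=\tfrac12(1-\cos\theta_s)\mu[s].$$
For increments bounded by $\|h\|$, the first-order Taylor remainder of $\Phi_k$ is at most $\|h\|^2/(2r_k)$. Summing over the levels $k<n$ gives
$$\Big|f(u+h)-f(u)-\sum_{|s|=n}\mu[s]\big(f_s(u+h)-f_s(u)\big)\Big|\le\frac{\|h\|^2}{r_{n-1}}. \tag{5.1}$$

Let $\|v\|\le1$ and $v_n(t)=m_{t|n}(v)$. For small $\rho>0$, choose $n$ with $\sqrt{r_nr_{n+1}}\le\rho<\sqrt{r_{n-1}r_n}$. If $|s|=n$, then $f_s(u+\rho v)-f_s(u)$ is a convex combination of the increments of $f_{s0}$ and $f_{s1}$. These are within $4r_{n+1}$ of $\rho m_{s0}(v)$ and $\rho m_{s1}(v)$, whose midpoint is $\rho m_s(v)$. By (5.1),
$$\left|\frac{f(u+\rho v)-f(u)}\rho-\int v_n\,d\mu\right|\le\int|v_{n+1}-v_n|\,d\mu+\frac{4r_{n+1}}\rho+\frac\rho{r_{n-1}}.$$
Since $v_n\to v$ boundedly at every point, the right side tends to $0$ with $\rho$. Thus $f$ is Gâteaux differentiable at $u$, with $\langle f'(u),v\rangle=\int v\,d\mu$.

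Now fix $n$. For each $s$ of length $n$, one of the choices $\kappa_s=\pm\pi$ makes
$$b_s=\sin(\theta_s+\kappa_s)-\sin\theta_s-\kappa_s\cos\theta_s$$
have modulus $2|\sin\theta_s|+\pi|\cos\theta_s|\ge2$. Select a family of these cylinders, of total $\mu$-measure at least $\frac12$, on which $b_s$ has constant sign. For the selected $s$, let $h=r_n\kappa_s$ on $[s0]$ and $h=-r_n\kappa_s$ on $[s1]$. Let $h=0$ elsewhere. Then $h\in C(\Delta)$ and $\|h\|=\pi r_n$, while (5.1) gives
$$\Big|f(u+h)-f(u)-\int h\,d\mu\Big|\ge r_n-\pi^2r_n^2/r_{n-1}.$$
Letting $n\to\infty$ shows that $f$ is not Fréchet differentiable at $u$.

*The space $A$ has property* (S). We use two classical facts [3, Chapter VII].

- *Phillips's lemma.* If $\nu_n\to0$ weak\* in $\ell_\infty^*$, then $\sum_k|\nu_n(1_{\{k\}})|\to0$.
- *Grothendieck's criterion.* If a bounded set of Radon measures on a compact space is not relatively weakly compact, then there are members $\nu_n$ and disjoint open sets $O_n$ with $\inf_n|\nu_n(O_n)|>0$. This applies to any bounded infinite family of mutually singular measures whose norms are bounded away from zero.

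Suppose that $K\subset A^*$ is weak\* compact, metrizable and not norm separable. In (4.1) we may take $Y$ to be a separable unital subalgebra of $C(L)$. For any positive measure $\nu$ on $L$, the restrictions to $Y$ of the members of $L^1(\nu)$ form a separable set. Hence $K\not\subset L^1(\nu)$. By transfinite induction we obtain $\mu_\alpha\in K$ and nonzero, mutually singular measures $0\le\sigma_\alpha\le|\mu_\alpha|$, for $\alpha<\omega_1$. We may assume that their norms are bounded away from zero. Let $\bar\sigma_\alpha$ be the image of $\sigma_\alpha$ under $j$.

Write $v^\sharp(t)=\sup_km_{t|k}(|v|)$. We shall find $\delta>0$, indices $\alpha_n$, and functions $0\le v_n\le1$ in $A$ with $v_nv_{n'}=0$ for $n\ne n'$, such that
$$\sigma_{\alpha_n}(v_n)>\delta,\qquad\sum_nv_n^\sharp(t)<\infty\quad\text{for all }t\in\Delta. \tag{5.2}$$

This will give a contradiction, as follows. Choose $w_n\in A$ with $|w_n|\le v_n$ and $\mu_{\alpha_n}(w_n)>\delta$. We have $m_{t|k}(|w_n-w_n(t)|)\le2v_n^\sharp(t)$. By dominated convergence for series, the pointwise sum $\sum c_nw_n$ belongs to $A$ for every bounded sequence $(c_n)$. This defines a bounded operator $\ell_\infty\to A$. Along a weak\* convergent subsequence of $(\mu_{\alpha_n})$, Phillips's lemma then gives $\mu_{\alpha_n}(w_n)\to0$, which is false.

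It remains to prove (5.2). For compact $D\subset\Delta$, let $D^k$ be the union of the cylinders of length $k$ that meet $D$. There are two cases.

*Case 1. For every positive measure $\nu$ on $\Delta$, all but countably many $\bar\sigma_\alpha$ are singular to $\nu$.* We can then select infinitely many $\bar\sigma_\alpha$ that are singular to one another and to $\lambda$. Grothendieck's criterion gives disjoint open sets $O_n\subset\Delta$ and compact $\lambda$-null sets $D_n\subset O_n$ with $\bar\sigma_{\alpha_n}(D_n)>\delta$. Choose $k_n\le l_n$ with
$$D_n^{k_n}\subset O_n,\qquad\lambda(D_n^{l_n})\le2^{-n-k_n}.$$
Let $v_n$ be the indicator of $D_n^{l_n}$. Then $v_n^\sharp\le2^{-n}$ off $O_n$, and (5.2) follows.

*Case 2. For some positive $\nu$, uncountably many $\bar\sigma_\alpha$ are not singular to $\nu$.* Multiply each such $\sigma_\alpha$ by $g_\alpha\circ j$, where $g_\alpha=d(\nu\wedge\bar\sigma_\alpha)/d\bar\sigma_\alpha$. Passing to an uncountable subfamily, we may assume that $\bar\sigma_\alpha\le\nu$ and that the norms are still bounded away from zero. Grothendieck's criterion on $L$ gives functions $0\le u_n\le1$ in $A$, with pairwise zero products, such that $\sigma_{\alpha_n}(u_n)>2\delta$.

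The Borel sets $\{u_n>0\}\subset\Delta$ are disjoint. Discard finitely many $n$ and apply Egorov's theorem. We obtain a compact set $D$ with $\nu(\Delta\setminus D)<\delta$ such that, for each $n$, $u_n$ vanishes on $D$ and $m_{t|k}(u_n)\to0$ uniformly for $t\in D$. Choose $k_n\ge n$ so that $m_{t|k}(u_n)\le2^{-n}$ for $t\in D$ and $k\ge k_n$. Put $v_n=u_n1_{D^{k_n}}$.

Then $\sigma_{\alpha_n}(v_n)>\delta$. The mean of $v_n$ is at most $2^{-n}$ on every cylinder of length $k_n$, and hence on every shorter cylinder. Consequently $v_n^\sharp\le2^{-n}$ both on $D$ and off $D^{k_n}$. Each $t\notin D$ lies in only finitely many of the sets $D^{k_n}$, so (5.2) holds in this case too. ∎

## REFERENCES

1. F. H. CLARKE, "Optimization and Nonsmooth Analysis," Wiley, New York, 1983.
2. R. DEVILLE, G. GODEFROY, D. E. G. HARE, AND V. ZIZLER, Differentiability of convex functions and the convex point of continuity property in Banach spaces, *Israel J. Math.* **59** (1987), 245–255.
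3. J. DIESTEL, "Sequences and Series in Banach Spaces," Springer-Verlag, New York, 1984.
4. N. GHOUSSOUB, B. MAUREY, AND W. SCHACHERMAYER, A counterexample to a problem on points of continuity in Banach spaces, *Proc. Amer. Math. Soc.* **99** (1987), 278–282.
5. N. GHOUSSOUB AND D. PREISS, A general mountain pass principle for locating and classifying critical points, *Ann. Inst. H. Poincaré Anal. Non Linéaire* **6** (1989), 321–330.
6. M. GIERALTOWSKA-KEDZIERSKA AND F. S. VAN VLECK, Fréchet differentiability of regular locally Lipschitzian functions, *J. Math. Anal. Appl.* **159** (1991), 147–157.
7. R. C. JAMES, A separable somewhat reflexive Banach space with nonseparable dual, *Bull. Amer. Math. Soc.* **80** (1974), 738–743.
8. E. B. LEACH AND J. H. M. WHITFIELD, Differentiable functions and rough norms on Banach spaces, *Proc. Amer. Math. Soc.* **33** (1972), 120–126.
9. J. LINDENSTRAUSS, D. PREISS, AND J. TIŠER, "Fréchet Differentiability of Lipschitz Functions and Porous Sets in Banach Spaces," Princeton Univ. Press, Princeton, NJ, 2012.
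10. J. LINDENSTRAUSS AND C. STEGALL, Examples of separable spaces which do not contain $\ell_1$ and whose duals are non-separable, *Studia Math.* **54** (1975), 81–105.
11. J. MALÝ, The Darboux property for gradients, *Real Anal. Exchange* **22** (1996/97), 167–173.
12. I. NAMIOKA, Radon–Nikodým compact spaces and fragmentability, *Mathematika* **34** (1987), 258–281.
13. H. PFITZNER, Weak compactness in the dual of a $C^*$-algebra is determined commutatively, *Math. Ann.* **298** (1994), 349–371.
14. D. PREISS, Gâteaux differentiable Lipschitz functions need not be Fréchet differentiable on a residual subset, *Rend. Circ. Mat. Palermo (2)*, Suppl. No. 2 (1982), 217–222.
15. D. PREISS, Gâteaux differentiable functions are somewhere Fréchet differentiable, *Rend. Circ. Mat. Palermo (2)* **33** (1984), 122–133.
16. D. PREISS, Differentiability of Lipschitz functions on Banach spaces, *J. Funct. Anal.* **91** (1990), 312–345.
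17. H. P. ROSENTHAL, On factors of $C([0,1])$ with non-separable dual, *Israel J. Math.* **13** (1972), 361–378.
18. M. SOVA, Conditions of differentiability in topological vector spaces, *Czechoslovak Math. J.* **16** (1966), 339–362. [In Russian]
19. M. TAKESAKI, "Theory of Operator Algebras I," Springer-Verlag, New York, 1979.
20. L. ZAJÍČEK, Hadamard differentiability via Gâteaux differentiability, arXiv:1210.4715.
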